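# Streaming well-specified logistic regression with online standardized data: sub-Gaussian error without moments or tuning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Online standardization has been proposed as a threshold-free substitute for gradient clipping in streaming logistic regression. We show that, with heavy-tailed covariates, standardization by running moments can leave an error probability that decays only polynomially. We then define a one-pass estimator with no tuning parameter. With $p$ covariates and no constraint, it uses $O(p\log n)$ stored numbers and operations per observation. For i.i.d. data from a correctly specified model, under regularity conditions that involve no moment, its loss is at most $C(p+\log(1/\delta))/n$ with probability $1-\delta$, for every $n$ and $\delta$. The loss is modelled on the Fisher metric of a Gaussian design and gives the intercept the weight $p^{-1/2}$. For standard Gaussian or spherical Student covariates, including Cauchy, with a decision boundary at bounded distance from the center, $C$ depends neither on $p$ nor on the size $B$ of the coefficients. The order is minimax optimal for Gaussian covariates when $p,B\ge2$, $\delta\le1/16$ and $n\ge B(p+\log(1/\delta))$.

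**KEYWORDS**
Data stream; Heavy tails; Logistic regression; Mirror descent; Online standardization; Stochastic approximation

## 1. Introduction

### 1.1. Background

One large observation, or one badly scaled variable, can throw a stochastic gradient process far from its target. Gradient clipping limits the damage but needs a threshold. Lalloué, Monnez and Albuisson [16] proposed instead to standardize each variable by its running mean and standard deviation. They proved almost sure convergence for constrained logistic regression under fourth moments. In their experiments, the process avoided numerical explosions and approached the offline maximum likelihood fit.

Almost sure convergence does not say how likely a bad estimate is after $n$ observations. For the offline fit, this is known in the Gaussian case. With $p$ standard normal covariates and coefficients of size $B$, its excess risk is at most $C(p+\log(1/\delta))/n$ with probability $1-\delta$, once $n\ge CB(p+\log(1/\delta))$ [4]. We call a bound of this form *sub-Gaussian*.

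We ask whether one pass can give such a bound when locations and scales are unknown, tails are heavy and no threshold is supplied. The process of [16] does not (Proposition 3.3). We construct one that does, under the conditions of Section 2, from three ingredients:

- a weight on each observation that depends only on its standardized covariates;
- a gradient step on $x/\sqrt{1+\|x\|^2}$ instead of the coefficient vector $x$, which removes the dependence on $B$;
- standardization by streaming quartiles, with a step-size selected from the data.

Subsection 1.2 states the problem and Subsection 1.3 discusses earlier work. Section 2 contains the process and the two main theorems. Section 3 applies them to specific designs and gives lower bounds. Section 4 concludes, and the proofs are in Appendices A to C.

### 1.2. Formulation of the problem

A prime denotes transposition. Norms are Euclidean for vectors and spectral for matrices.

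We observe independent copies of $(R^1,\dots,R^p,S)$, with $S\in\{0,1\}$. Fix reference locations $\mu^k$ and scales $\sigma^k>0$, which need not be moments. For a categorical variable, take $\mu^k=0$ and $\sigma^k=1$. Put

$$W^k=\frac{R^k-\mu^k}{\sigma^k},\qquad Z=(W^1,\dots,W^p,\sqrt p)',\qquad d=p+1 .$$

The model is assumed correct:

$$P(S=1\mid Z)=h(Z'\theta),\qquad h(u)=\frac1{1+e^{-u}} .\tag{1}$$

The parameter $\theta$ belongs to a closed convex set $K$ containing $0$, possibly $K=\mathbb R^d$. For $x\in\mathbb R^d$, define

$$\Phi(x)=\sqrt{1+\|x\|^2},\qquad y(x)=\nabla\Phi(x)=\frac{x}{\Phi(x)},\qquad \tau(x)=\frac1{\Phi(x)} .$$

The point $\omega(x)=(y(x),\tau(x))$ lies on a unit hemisphere. We call $B=\Phi(\theta)$ the *signal strength* and measure errors by

$$\chi(x,\theta)=\|\omega(x)-\omega(\theta)\|,\qquad \Delta(x,\theta)=\frac{\chi(x,\theta)^2}{\tau(\theta)+\chi(x,\theta)}\le2 .\tag{2}$$

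Near $\theta$, the loss $\Delta$ is equivalent to the quadratic form of $\nabla^2\Phi(\theta)$. This matrix has the eigenvalue $B^{-3}$ along $\theta$ and $B^{-1}$ in the other directions. These are also the orders of the eigenvalues of the Fisher information for a standard normal design. For bounded $B$, $\Delta$ is of the order of $\min(\|x-\theta\|^2,1)$.

**Remark 1.** The last coordinate of $\theta$ is the usual intercept divided by $\sqrt p$. This coding allows each variable to be centered only roughly. In return, a bound on $\Delta$ controls the usual intercept less precisely than the slopes, by a factor $\sqrt p$.

### 1.3. Comparison with other results

**A.** Clipped stochastic gradient has high-probability guarantees under finite variance [11]. The sharpest streaming bound we know is that of Das et al. [7]. For a well-conditioned problem with isotropic noise, its squared error is of order $(p+\sqrt p\,\log(\log n/\delta))/n$, with a threshold chosen according to $\delta$. These results cover general convex losses, while ours use (1). Some structure is needed: for a mean with unknown finite variance, no estimator is sub-Gaussian at all confidence levels at once [9].

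**B.** For bounded covariates, averaged stochastic gradient adapts to the smallest eigenvalue of the Hessian at $\theta$ [1]. The bound contains the inverse of this eigenvalue, which is typically of order $B^3$. Newton-type and accelerated single-pass methods improve the leading term under further moment and curvature conditions [2, 6]. The noiseless limit has been treated separately, up to logarithmic factors, by perceptron methods [8].

**C.** The offline bound of [4] extends to regular sub-exponential designs, with extra powers of $\log B$. Their conditions and ours are not nested. Design-free bounds on the likelihood ratio contain the term $p\log(en/p)$ [5]. For Gaussian designs, the best accuracy for the direction of $\theta$ was determined up to logarithmic factors with offline estimators [14, 15].

**D.** Several tools are borrowed. The recursion is a mirror descent [19], and the function $\Phi$ has been used to precondition gradients [17]. Weights depending only on the covariates are classical in robust logistic regression [3]. The proof uses the exponential inequality for the Hellinger affinity [21] and a recursion on moment generating functions as in [13]. Conditions on two-dimensional marginals appear in [4, 10].

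To our knowledge, no earlier one-pass method has a sub-Gaussian bound that is uniform in $p$, $\delta$ and $B$, even for Gaussian covariates with known standardization.

## 2. Approach: Definition of a stochastic mirror process

### 2.1. Definition and convergence

Suppose first that the $Z_n$ are observed. Choose $A\ge4$ and set

$$N_n=n+2A^2d,\qquad a_n=\frac A{N_n},\qquad \varepsilon_n=A\,d\,a_n\le\frac12,\qquad w(z)=\frac d{d+\|z\|^2}.$$

Let $K_n=\{x\in K:\tau(x)\ge\varepsilon_n\}$. Starting from $X_0=0$, define

$$Y_n=y(X_{n-1})-a_n\,w(Z_n)\,Z_n\big(h(Z_n'X_{n-1})-S_n\big),\tag{3}$$

$$X_n=\operatorname*{argmin}_{x\in K_n}\big\{\Phi(x)-Y_n'x\big\}.\tag{4}$$

**Remark 2.** The proof shows that $\|Y_n\|<1$. Without constraint, $X_n$ is therefore $Y_n/\sqrt{1-\|Y_n\|^2}$, shortened if necessary to the length $\sqrt{\varepsilon_n^{-2}-1}$, and a step costs $O(d)$ operations. If $K$ is a cone, as with sign constraints, $Y_n$ is first replaced by its Euclidean projection on $K$.

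The weighted prediction error of $x$ is

$$Q(x)=E\Big[w(Z)\big(h(Z'x)-h(Z'\theta)\big)^2\Big].$$

Assume that, for some $\kappa\ge2$:

**(H1)** $P(|Z'\theta|\le t)\le\kappa t/B$ for all $t\ge1$.

**(H2)** $Q(x)\ge\Delta(x,\theta)/\kappa$ for all $x\in K$.

H1 prevents the data from accumulating on the decision boundary, and is automatic if $B\le\kappa$. H2 is a quantitative identifiability condition. Neither requires a moment. Both are verified for large classes of designs in Subsection 3.1.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Assume (1), H1, H2 and $A\ge C_0\kappa^5$. For every $n\ge1$ and $\delta\in(0,1)$, each of the quantities*

$$\Delta(X_n,\theta)\qquad\text{and}\qquad\frac1n\sum_{t=n}^{2n-1}Q(X_t)$$

*is, with probability at least $1-\delta$, at most*

$$\frac{C_0\kappa A^3d+8A\log(1/\delta)}{n}.\tag{5}$$

The proof is in Appendix A. It holds for any random vector $Z$ in $\mathbb R^d$ satisfying the assumptions, whatever the coding of the intercept.

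### 2.2. Online standardization and choice of the step-size

Now $\mu^k$, $\sigma^k$ and $\kappa$ are unknown. Any constraint is supposed known in the original units. We use the quantile summary of Greenwald and Khanna [12]. This deterministic one-pass algorithm stores $O(\log m)$ numbers for a stream of length $m$, and returns an element whose rank is within $m/20$ of any requested rank.

Cut the stream into successive levels of length $3m$, with $m=40,80,160,\dots$ In each level, proceed as follows.

1. From the first $m$ observations, compute approximate lower and upper quartiles of each continuous variable. Use their midpoint as location and their difference as scale. Denote by $\widetilde Z$ the vector standardized in this way, with last coordinate $\sqrt p$. If a scale vanishes, the level returns $0$.

2. On the next $2m$ observations, run copies $(X^i_t)$ of (3)–(4) with $\widetilde Z$ in place of $Z$ and the constraint expressed in these coordinates. Copy $i$ uses $A=2^{i+1}$, for $i=1,\dots,\lceil\log_2m\rceil$.

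3. Select the index $\hat\imath$ that minimizes
$$8i+\sum_{t=m+1}^{2m}w(\widetilde Z_t)\big(S_t-h(\widetilde Z_t'X^i_{t-1})\big)^2 .$$

4. Return the score function $\widetilde Z'\overline X$, where
$$\overline X=\sum_{t=m}^{2m-1}\tau(X^{\hat\imath}_t)X^{\hat\imath}_t\Big/\sum_{t=m}^{2m-1}\tau(X^{\hat\imath}_t).$$

Write the score function from the last level completed by time $n$ as $Z'\widehat\theta_n$, with $\widehat\theta_n=0$ until the first level ends. All sums are updated recursively. Without constraint, or with sign constraints, the procedure uses $O(p\log n)$ stored numbers and operations per observation.

Assume in addition:

**(H3)** For each continuous variable, $P(|W^k|>\kappa)\le1/10$, and $P(W^k\in I)\le1/5$ for every interval $I$ of length $1/\kappa$.

**Theorem 2.2.** *Under (1), H1, H2 and H3, there is a constant $C$, depending only on $\kappa$, such that for every $n\ge1$ and $\delta\in(0,1)$,*

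$$P\left(\Delta(\widehat\theta_n,\theta)\le C\,\frac{p+\log(1/\delta)}n\right)\ge1-\delta .\tag{6}$$

The proof is in Appendix B. The procedure is given none of $n$, $\delta$, $B$, $\kappa$, $\mu^k$ or $\sigma^k$.

### 2.3. Discussion and possible extensions

**A.** Clipping multiplies a gradient by a factor that depends on the response. This generally creates a bias, which the threshold must balance against large deviations. The weight $w(Z)$ does not depend on the response, so the step in (3) has mean zero at $\theta$. The large deviations are controlled by the likelihood: an observation can push the process only until its response is well predicted.

**B.** The proof of Theorem 2.1 uses only conditional distributions. The theorem remains valid for dependent or time-varying covariates if (1), H1 and H2 hold conditionally on the past, with $Q$ defined conditionally.

**C.** The results have limits. They require a correct model. The constants are not optimized, and asymptotic efficiency is not claimed. A constraint is respected but does not reduce the term $p$. Finally, H2 can hold with $\kappa$ independent of $p$ only if $\|Z\|^2$ is of order $p$ with non-negligible probability.

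## 3. Application

### 3.1. Designs

Write $W=(W^1,\dots,W^p)'$ and $Z'\theta=\beta'W+\beta_0$.

**Proposition 3.1.** *In each of the following cases, H1 and H2 hold with $\kappa$ depending only on the positive constants $\kappa_0$ and $\ell$.*

*(a) Bounded signal. We have $\|\theta\|\le\kappa_0$ and, for every unit vector $v\in\mathbb R^d$,*

$$P\big(|v'Z|\ge1/\kappa_0,\ |Z'\theta|\le\kappa_0,\ \|Z\|^2\le\kappa_0d\big)\ge1/\kappa_0 .$$

*(b) Arbitrary signal. We have $p\ge2$ and $|\beta_0|\le\kappa_0+\ell\|\beta\|$. For all orthonormal $v_1,v_2\in\mathbb R^p$, the variable $v_1'W$ has a density at most $\kappa_0$, and*

$$P\big((v_1'W,v_2'W)\in\mathcal E,\ \|W\|^2\le\kappa_0p\big)\ge\operatorname{area}(\mathcal E)/\kappa_0$$

*for all Borel sets $\mathcal E\subset[-2\ell,2\ell]^2$.*

Case (a) holds, for some $\kappa_0$, for every fixed $\theta$ and every fixed distribution with no affine relation between the covariates. Indeed, $E\min(|v'Z|,1)$ is then continuous and positive on the unit sphere. H3 also holds for some $\kappa$ if the continuous variables have no atoms. For such a distribution, however heavy its tails, Theorem 2.2 gives constants $C,c>0$ with

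$$P(\|\widehat\theta_n-\theta\|\ge t)\le Ce^{-cnt^2},\qquad0<t\le1 .\tag{7}$$

Case (b) and H3 hold for the standard normal distribution, for any fixed $\ell$, with constants independent of $p$ and $B$. The same is true for a spherical Student distribution with any fixed number of degrees of freedom, including the multivariate Cauchy distribution. To check the lower bound, write it as a normal scale mixture and restrict the scale to $[1,2]$.

### 3.2. Comparison with offline estimators

Let $\epsilon=C(p+\log(1/\delta))/n$. By (2), the inequality $\Delta(x,\theta)\le\epsilon$ implies $\chi(x,\theta)\le\sqrt{\epsilon/B}+\epsilon$. For $\|\theta\|\ge1$ and $x\ne0$, it therefore implies

$$\left\|\frac x{\|x\|}-\frac\theta{\|\theta\|}\right\|\le3\Big(\sqrt{\epsilon/B}+\epsilon\Big).\tag{8}$$

This gives the two regimes found in [14, 15], in one pass and without logarithmic factors. It covers $n\ll Bp$, where Gaussian data are typically separable and the maximum likelihood estimator does not exist [4].

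If $B\epsilon\le1/16$, then also $\Phi(x)\le2B$ and $\chi(x,\theta)^2\le2\epsilon/B$. Consider standard normal covariates with no intercept, and let $F$ be the expected logistic loss. We show in Appendix C that

$$F(x)-F(\theta)\le C\,\Phi(x)\,\chi(x,\theta)^2 .\tag{9}$$

In this model, the process (3)–(4), with a suitable absolute $A$, thus has excess risk at most $C(p+\log(1/\delta))/n$ with probability $1-\delta$, once $n\ge CB(p+\log(1/\delta))$. This is the offline guarantee of [4]. In this range, no estimator improves on the order in (6).

**Proposition 3.2.** *Let $W$ be standard normal, $p\ge2$, $B\ge2$, $\delta\le1/16$ and $n\ge B(p+\log(1/\delta))$. For every estimator $\widehat\theta$, there is a $\theta$ with $\beta_0=0$ and $\Phi(\theta)=B$ such that*

$$P\left(\Delta(\widehat\theta,\theta)\ge c\,\frac{p+\log(1/\delta)}n\right)\ge\delta,$$

*where $c>0$ is absolute.*

### 3.3. Comparison with standardization by running moments

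With one observation per step and no constraint, the process of [16] is

$$\xi_{n+1}=\xi_n-a_n\widetilde Z_n\big(h(\widetilde Z_n'\xi_n)-S_n\big).$$

Here $\widetilde Z_n$ has last coordinate $1$ and is standardized by the empirical moments of the first $n-1$ observations. The positive step-sizes satisfy $\sum a_n=\infty$, $\sum a_n/\sqrt n<\infty$ and $\sum a_n^2<\infty$. By [16, Theorem 2.1], $\xi_n$ and its average $\bar\xi_n$ converge almost surely if the covariates have fourth moments and no affine relation. For $p=1$, the slope in the original units is estimated by $\hat b_n$, the first coordinate of $\bar\xi_{n+1}$ divided by the standard deviation of the first $n$ observations.

**Proposition 3.3.** *Let $p=1$ and let $R$ be symmetric, with $P(|R|>t)=t^{-\nu}$ for $t\ge1$, where $\nu>4$. If the true slope $b$ is not zero, then for all large $n$,*

$$P\big(|\hat b_n-b|\ge|b|/2\big)\ge n^{-\nu}/2 .$$

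On the same stream, the corresponding probability for $\widehat\theta_n$ is exponentially small, by (7).

## 4. Conclusion

Standardization by running moments does not by itself make large errors exponentially rare. In a correctly specified model satisfying H1–H3, standardization by quartiles does so when combined with a weight on the observations and a mirror step. The resulting estimator needs no threshold or other tuning. Its sub-Gaussian bound requires no moment and, for the designs of Proposition 3.1(b), is uniform in the dimension and the signal strength. Numerical evaluation, misspecified models and sparse rates under a LASSO constraint remain to be studied.

## Appendix A. Proof of Theorem 2.1

In this appendix, $C,c,C_1,C_2$ are positive absolute constants, and $C,c$ may change from line to line. For nonzero vectors, we have

$$\left\|\frac v{\|v\|}-\frac{v_0}{\|v_0\|}\right\|\le\frac{2\|v-v_0\|}{\|v_0\|}.\tag{A1}$$

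The Lyapunov function is

$$\Psi(x,\vartheta)=\sqrt{\tau(\vartheta)^2+\chi(x,\vartheta)^2}-\tau(\vartheta).$$

**Lemma A.1.**

*(a) $\Phi(\vartheta)-\Phi(x)-y(x)'(\vartheta-x)=\frac12\Phi(\vartheta)\chi(x,\vartheta)^2$. If $x^+$ minimizes $v\mapsto\Phi(v)-y(x)'v$ on a convex set containing $\vartheta$, then $\chi(x^+,\vartheta)\le\chi(x,\vartheta)$.*

*(b) $\Delta/2\le\Psi\le\Delta$, and $|\Psi(x,\vartheta_1)-\Psi(x,\vartheta_2)|\le2\chi(\vartheta_1,\vartheta_2)$.*

*(c) Let $\Lambda\ge1$ and let $T$ be linear, with $\|T\|\le\Lambda$ and $\Phi(T\vartheta)\ge\Phi(\vartheta)/\Lambda$. Then $\Delta(Tx,T\vartheta)\le4\Lambda^5\Delta(x,\vartheta)$.*

*Proof.* (a) Call the left side $D(\vartheta,x)$. Since $\Phi(x)-y(x)'x=\tau(x)$, it equals $\Phi(\vartheta)(1-\omega(x)'\omega(\vartheta))$, which proves the identity. Moreover,

$$D(\vartheta,x)=D(\vartheta,x^+)+D(x^+,x)+(y(x^+)-y(x))'(\vartheta-x^+),$$

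and the last term is nonnegative by optimality of $x^+$.

(b) We have $\Psi=\chi^2/(\sqrt{\tau^2+\chi^2}+\tau)$, whose denominator lies between $\tau+\chi$ and $2(\tau+\chi)$. The partial derivatives of $\Psi$ in $\tau$ and $\chi$ are at most $1$ in absolute value.

(c) The vector $\omega(Tx)$ is the normalization of $\operatorname{diag}(T,1)\omega(x)$. By (A1), $\chi(Tx,T\vartheta)\le2\Lambda^2\chi(x,\vartheta)$. Also $\tau(T\vartheta)\ge\tau(\vartheta)/\Lambda$. Insert these bounds in (2). □

*Proof of the theorem.* **Part 1. A moving target.** Let $\theta_n=\theta$ if $\tau(\theta)\ge\varepsilon_n$. Otherwise, let $\theta_n$ be the point of the segment $[0,\theta]$ with $\tau(\theta_n)=\varepsilon_n$. In both cases $\theta_n\in K_n$.

Along this segment, $\omega$ is a 2-Lipschitz function of $\tau$ when $\tau\le1/2$. Since $\varepsilon_{n-1}-\varepsilon_n=\varepsilon_n/N_{n-1}$, Lemma A.1(b) and H2 give, for $x\in K$,

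$$|\Psi(x,\theta_n)-\Psi(x,\theta)|\le4\varepsilon_n,\qquad \Psi(x,\theta_n)\le\kappa Q(x)+4\varepsilon_n,\tag{A2}$$

$$|\Psi(x,\theta_n)-\Psi(x,\theta_{n-1})|\le4\varepsilon_n/N_{n-1}.\tag{A3}$$

Until Part 6, fix $n$, condition on the first $n-1$ observations, and drop the index $n$ from $a,\varepsilon,Z,S,Y$. Write $x=X_{n-1}$, $w=w(Z)$, $Q=Q(x)$, and

$$\tau=\tau(x),\quad\tau_0=\tau(\theta_n),\quad\Psi=\Psi(x,\theta_n),\quad\gamma=\frac{\tau_0}{\tau_0+\Psi},\quad\alpha=\frac{w\gamma}4\le\frac14,$$

$$u=Z'x,\quad u_0=Z'\theta_n,\quad q=h(u),\quad q_0=h(u_0),\quad q_*=h(Z'\theta),\quad r=S-q .$$

If $\theta_n\ne\theta$, then $\|\theta_n\|\ge1/(2\tau_0)$. In all cases, H1 therefore gives $P(|u_0|\le t)\le2\kappa t\tau_0$ for $t\ge1$. Put $g=(1+|u_0|)^{-3/2}$. Summing over dyadic values of $t$ yields

$$E[g]\le C\kappa\tau_0 .\tag{A4}$$

If $\theta_n=\theta$, then $q_*=q_0$. Otherwise, $\tau_0=\varepsilon$ and $|q_*-q_0|\le e^{-|u_0|}\le Cg$. Hence, with $Q_0=E[w(q-q_0)^2]$,

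$$E|q_*-q_0|\le C\kappa\varepsilon,\qquad Q_0\ge Q/2-C\kappa\varepsilon .\tag{A5}$$

**Part 2. One step.** Put $\zeta=da/\tau$ and $b=aw/\tau$. As $\tau\ge\varepsilon$, we have $b\le\zeta\le1/A\le1/4$. From $Y=y(x)+awrZ$ and $y(x)'Z=\tau u$, we obtain

$$1-\|Y\|^2=\tau^2(1+2bv),\qquad v=-ru-s,\qquad s=\tfrac12br^2\|Z\|^2\le\tfrac12\zeta r^2 .$$

If $ru>0$, then $|r|=h(-|u|)\le e^{-|u|}$. Thus $ru\le|r|\log(1/|r|)\le1/e$ always. It follows that $v\ge-1/2$ and $\|Y\|<1$.

Define $\varphi=2v/(1+\sqrt{1+2bv})$. Then

$$\sqrt{1-\|Y\|^2}=\tau+aw\varphi,\qquad v=\varphi+\tfrac12b\varphi^2 .$$

Since $\varphi\ge2\min(v,0)$, we also have

$$\varphi\ge-2|r|\log(1/|r|)-|r|/4\ge-1 .\tag{A6}$$

Let $\tilde x$ satisfy $y(\tilde x)=Y$. Then $\omega(\tilde x)-\omega(x)=aw\,(rZ,\varphi)$, so

$$\chi(\tilde x,\theta_n)^2-\chi(x,\theta_n)^2=-2aw\tau_0G,\qquad G=ru_0+\varphi .$$

By Lemma A.1(a), $\chi(X_n,\theta_n)\le\chi(\tilde x,\theta_n)$. Concavity of the square root now gives

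$$\Psi(X_n,\theta_n)\le\Psi-4a\,\alpha G .\tag{A7}$$

It remains to bound $E[e^{-\alpha G}]$. For fixed $Z$, let $E_0$ denote expectation when $S$ is Bernoulli with parameter $q_0$. Call $S=\mathbf 1\{u_0\ge0\}$ the *likely* response. For this response, $ru_0=|r||u_0|$. The other response has probability at most $e^{-|u_0|}$ under $E_0$.

**Part 3. A bound for use near the target.** By convexity of the logistic loss, $e^{-r(u_0-u)}$ is at most the likelihood ratio of $q$ to $q_0$ at $S$. Therefore

$$E_0\big[e^{-r(u_0-u)/2}\big]\le\sqrt{qq_0}+\sqrt{(1-q)(1-q_0)}\le1-\tfrac12(q-q_0)^2 .$$

Next, $-ru-\varphi=s+b\varphi^2/2$ lies between $0$ and $\zeta(r^2+\varphi^2)/2$. Hence

$$e^{-\varphi/2}-e^{ru/2}\le\tfrac14\zeta\,e^{-\varphi/2}(r^2+\varphi^2)\le C\zeta|r|^{3/2}.$$

For $|r|\ge1/2$, the last inequality holds because $\varphi\ge-1$. For $|r|<1/2$, we have $ru>0$, so $\varphi<0$, and it follows from (A6).

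Furthermore, $E_0[|r|^{3/2}e^{-ru_0/2}]\le Cg$. Indeed, the likely response contributes at most $\sup_{0\le t\le1}t^{3/2}e^{-t|u_0|/2}$, and the other at most $e^{-|u_0|/2}$. Together, these estimates give

$$E_0[e^{-G/2}]\le1-\tfrac12(q-q_0)^2+C\zeta g .$$

Using $t^{2\alpha}\le1+2\alpha(t-1)$ with $t=e^{-G/2}$, we conclude that

$$E_0[e^{-\alpha G}]\le1-\tfrac14\gamma w(q-q_0)^2+C\gamma\zeta g .\tag{A8}$$

**Part 4. A bound for use far from the target.** Let $r_+$ be the value of $|r|$ for the likely response. For every real $k$, the maximum of $2t\log(1/t)-kt$ over $t>0$ is $2e^{-1-k/2}$. Take $k=|u_0|/2-1/4$. By (A6), the likely response then satisfies

$$G\ge\tfrac12r_+|u_0|-e^{-|u_0|/4}.$$

The other response satisfies $G\ge-|u_0|-1$. As $\alpha\le1/4$,

$$E_0[e^{-\alpha G}]\le e^{-\alpha r_+|u_0|/2}+3e^{-|u_0|/4}.$$

Now $\alpha r_+|u_0|/2\ge wr_+\min(\gamma|u_0|,1)/8$, and $e^{-t}\le1-t/2$ on $[0,1]$. Also $(q-q_0)^2\le|q-q_0|\le r_++e^{-|u_0|}$. Thus

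$$E_0[e^{-\alpha G}]\le1-\tfrac1{16}w(q-q_0)^2\min(\gamma|u_0|,1)+Cg .\tag{A9}$$

**Part 5. Integration over $Z$.** Let $I=E[e^{-\alpha G}]$ under the true model. Passing from $q_0$ to $q_*$ moves the mass $|q_*-q_0|$ to the likely response, where $G\ge-1$. By (A5),

$$I\le E\big[E_0[e^{-\alpha G}]\big]+C\kappa\varepsilon .$$

Take $\eta=1/(8\kappa^2)$. Since $\tau_0/\gamma=\tau_0+\Psi$,

$$E\big[w(q-q_0)^2\min(\gamma|u_0|,1)\big]\ge\eta\big(Q_0-P(|u_0|\le\eta/\gamma)\big)\ge\eta\big(Q_0-4\kappa\tau_0-2\kappa\eta\Psi\big).$$

By (A2), $2\kappa\eta\Psi\le Q/4+\varepsilon$. Integrating (A9) and using (A4)–(A5), we obtain, with $C_1\ge1$,

$$I\le1-\frac Q{512\kappa^2}+C_1\kappa(\tau_0+\varepsilon).\tag{A10}$$

Set $\eta_1=1/(1024\,C_1\kappa^4)$ and distinguish two cases.

a) Suppose $\tau_0\le\eta_1\Psi$. Then (A10) and (A2) give

$$I\le1-\frac Q{1024\kappa^2}+C\kappa\varepsilon .$$

b) Suppose $\tau_0>\eta_1\Psi$. Then $\gamma\ge\eta_1/2$. Integrating (A8) gives

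$$I\le1-\gamma Q/8+C_2\kappa\gamma\zeta\tau_0+C\kappa\varepsilon .$$

If $\tau\ge\tau_0/2$, then $\zeta\tau_0\le2da\le\varepsilon$. Otherwise $\chi(x,\theta_n)\ge\tau_0/2$, so $\Psi\ge\tau_0/9$ and $\zeta\tau_0\le9\Psi/A$. By (A2), in both situations $\zeta\tau_0\le9\kappa Q/A+C\varepsilon$. For $A\ge144\,C_2\kappa^2$, it follows that

$$I\le1-\eta_1Q/32+C\kappa\varepsilon .$$

In both cases $I\le1-c\kappa^{-4}Q+C\kappa\varepsilon$. If $A\ge C_0\kappa^5$ with $C_0$ large enough, then

$$I\le\exp(-\kappa Q/A+C\kappa\varepsilon).\tag{A11}$$

**Part 6. Iteration.** Put

$$V_n=\frac{\Psi(X_n,\theta_n)}{4a_n}=\frac{N_n\Psi(X_n,\theta_n)}{4A}.$$

By (A2)–(A3),

$$N_n\Psi(x,\theta_n)\le N_{n-1}\Psi(x,\theta_{n-1})+\kappa Q+8\varepsilon_n .$$

Combining this with (A7) gives the first inequality below. The second follows from (A2) and $\varepsilon_{n-1}\le2\varepsilon_n$:

$$V_n\le V_{n-1}+\frac{\kappa Q}{4A}+\varepsilon_n-\alpha G,\qquad\frac{V_{n-1}}{N_n}\le\frac{\kappa Q}{4A}+\varepsilon_n .$$

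Let $\mathcal T_{n-1}$ be the σ-field generated by the first $n-1$ observations. By (A11) and $\kappa\ge2$, with $M=C\kappa A^2d$,

$$E[e^{V_n}\mid\mathcal T_{n-1}]\le\exp\left(\Big(1-\frac1{N_n}\Big)V_{n-1}-\frac{Q(X_{n-1})}A+\frac M{N_n}\right).\tag{A12}$$

We have $V_0\le Ad\le M$. Jensen's inequality and induction then give $E[e^{V_n}]\le e^M$ for every $n$. Hence $V_n\le M+\log(1/\delta)$ with probability at least $1-\delta$. By Lemma A.1(b) and (A2),

$$\Delta(X_n,\theta)\le8a_nV_n+8\varepsilon_n,$$

which proves the first bound.

Finally, apply (A12) successively at times $2n,\dots,n+1$. As $V_t\ge0$ and $\sum_{t=n+1}^{2n}1/N_t\le1$,

$$E\Big[\exp\Big(\frac1A\sum_{t=n}^{2n-1}Q(X_t)\Big)\Big]\le e^{2M}.$$

Markov's inequality proves the second bound. □

## Appendix B. Proof of Theorem 2.2

Here constants depend only on $\kappa$. Put $L=\log(4/\delta)$. Since $\Delta\le2$, we may assume $n\ge C(p+L)$ with $C$ large. The last completed level then has $m\ge n/12$, and we work within it.

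**Part 1. Standardization.** The Dvoretzky–Kiefer–Wolfowitz inequality [18] states that an empirical distribution function deviates uniformly by more than $t$ with probability at most $2e^{-2mt^2}$. Thus, except with probability $2pe^{-m/200}\le\delta/4$, all the empirical distribution functions of the first block are within $1/20$ of the true ones. Assume this event.

The two approximate quartiles of $W^k$ have ranks in $[0.2m,0.3m]$ and $[0.7m,0.8m]$. By H3, at most $0.15m$ values lie below $-\kappa$, and at most $0.15m$ above $\kappa$. Both quartiles therefore lie in $[-\kappa,\kappa]$. The closed interval between them has probability at least $0.3$, so its length exceeds $1/\kappa$.

Consequently $\widetilde Z^k=(W^k-c_k)/s_k$, with $|c_k|\le\kappa$ and $1/\kappa\le s_k\le2\kappa$. This also holds for categorical variables, with $c_k=0$ and $s_k=1$. In matrix form, $\widetilde Z=JZ$, where

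$$J=\begin{pmatrix}\operatorname{diag}(1/s_k)&0\\0&1\end{pmatrix}\begin{pmatrix}I_p&-c/\sqrt p\\0&1\end{pmatrix},\qquad\|J\|,\ \|J^{-1}\|\le2\kappa(1+\kappa).$$

Condition on the first block. The remaining observations follow (1) with covariates $\widetilde Z$ and parameter $\tilde\theta=(J')^{-1}\theta$. Denote their prediction error by $\widetilde Q$. We have $w(\widetilde Z)\ge w(Z)/\|J\|^2$, and $\Phi(\tilde\theta)$ is within a constant factor of $B$. By Lemma A.1(c), H1 and H2 hold in the new coordinates with a constant $\tilde\kappa$ depending only on $\kappa$.

**Part 2. Selection.** Put $T_i=\sum_{t=m}^{2m-1}\widetilde Q(X_t^i)$. Let $i_*$ be the first index with $2^{i_*+1}\ge C_0\tilde\kappa^5$. This copy is run, because $m$ is large. By Theorem 2.1, $T_{i_*}\le C(p+L)$ except with probability $\delta/4$.

Define

$$\lambda_t^i=w(\widetilde Z_t)\Big[\big(S_t-h(\widetilde Z_t'X^i_{t-1})\big)^2-\big(S_t-h(\widetilde Z_t'\tilde\theta)\big)^2\Big],\qquad\Sigma_i=\sum_{t=m+1}^{2m}\lambda_t^i .$$

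Then $|\lambda^i_t|\le1$. Given the past, $\lambda_t^i$ has mean $\widetilde Q(X^i_{t-1})$ and second moment at most $4\widetilde Q(X^i_{t-1})$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ and successive conditioning give

$$E[e^{\Sigma_i/8-3T_i/16}]\le1,\qquad E[e^{-\Sigma_i/8+T_i/16}]\le1 .$$

By Markov's inequality and a union bound, except with probability $\delta/2$, every $i$ satisfies

$$\tfrac12T_i-8(i+L)\le\Sigma_i\le\tfrac32T_i+8(i+L).$$

Since $\hat\imath$ minimizes $\Sigma_i+8i$, we obtain

$$T_{\hat\imath}\le3T_{i_*}+32(i_*+L)\le C(p+L).$$

**Part 3. Averaging.** The vector $\omega(\overline X)$ is the normalization of the mean of the $\omega(X_t^{\hat\imath})$. By (A1), $\chi(\overline X,\tilde\theta)$ is at most twice the mean of the $\chi(X^{\hat\imath}_t,\tilde\theta)$. The function $t\mapsto t^2/(\tau(\tilde\theta)+t)$ is increasing and convex, and doubling $t$ multiplies it by at most $4$. Hence

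$$\Delta(\overline X,\tilde\theta)\le\frac4m\sum_{t=m}^{2m-1}\Delta(X_t^{\hat\imath},\tilde\theta)\le\frac{4\tilde\kappa\,T_{\hat\imath}}m .$$

Finally $\widehat\theta_n=J'\overline X$, and Lemma A.1(c) gives (6). □

## Appendix C. Proofs for Section 3

*Proof of Proposition 3.1.* Constants depend only on $\kappa_0$ and $\ell$. We use the fact that, when $|f|\le C$,

$$|h(f_1)-h(f)|\ge c\min(|f_1-f|,1).\tag{C1}$$

(a) H1 holds as soon as $\kappa\ge B$. Applying the assumption in the direction of $x-\theta$ and using (C1) gives $Q(x)\ge c\min(\|x-\theta\|,1)^2$. By (A1), $\Delta\le B\chi^2\le C\min(\|x-\theta\|,1)^2$.

(b) H1 follows from $P(|Z'\theta|\le t)\le\min(1,2\kappa_0t/\|\beta\|)$ and $B\le C(1+\|\beta\|)$.

For H2, choose orthonormal $v_1,v_2$ such that $\beta=\|\beta\|v_1$ and the slopes of $x$ lie in their span. Choose $t_0\in[-\ell,\ell]$ such that $b_0=\|\beta\|t_0+\beta_0$ satisfies $|b_0|\le\kappa_0$. Set $U=(v_1'W-t_0)/\ell$, $V=v_2'W/\ell$ and $\lambda=\ell\|\beta\|$. The two scores become

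$$f=\lambda U+b_0,\qquad f_1=x_1U+x_2V+x_3 .$$

As $w(Z)\ge c$ when $\|W\|^2\le\kappa_0p$, the assumption gives

$$Q\ge c\iint_{[-1,1]^2}\big(h(f_1)-h(f)\big)^2\,dU\,dV .$$

The linear map from these three coefficients to the original ones satisfies the conditions of Lemma A.1(c). We may therefore compute $\chi$ and $\Delta$ with $x=(x_1,x_2,x_3)$ and $\theta=(\lambda,0,b_0)$. Put

$$\eta=\frac1{1+\lambda},\qquad D=\eta|x_1-\lambda|+|x_2|+|x_3-b_0| .$$

Note that $\eta$ is within a constant factor of $\tau(\theta)$. On one of the four rectangles $\eta/2\le|U|\le\eta$, $1/2\le|V|\le1$, the three terms of $f_1-f$ have the same sign. There $|f_1-f|\ge D/2$ and $|f|\le1+\kappa_0$. By (C1),

$$Q\ge c\,\eta\min(D,1)^2 .\tag{C2}$$

Let $C_*$ be a large constant and consider three cases.

*Case 1: $D\le1/2$.* Take $t=1+\eta(x_1-\lambda)\ge1/2$. The vector

$$(x,1)-t(\theta,1)=(t-1,\ x_2,\ x_3-tb_0,\ 1-t)$$

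has norm at most $CD$. By (A1), $\chi\le C\eta D$. Thus $\Delta\le C\eta D^2\le CQ$, by (C2).

*Case 2: $D>1/2$ and $\chi\le C_*\eta$.* Then $\Delta\le\chi\le CQ$, again by (C2).

*Case 3: $\chi>C_*\eta$.* Write $\omega(x)=(y_1,y_2,y_3,\tau)$. By (A1), $\omega(\theta)$ is within $C\eta$ of $(1,0,0,0)$. So $\omega(x)$ is at distance at least $\chi/2$ from that point. Hence either $y_1\le0$ or $|y_2|+|y_3|+\tau\ge\chi/4$.

Choose $\varsigma\in\{-1,1\}$ with $\varsigma y_3\le0$. Consider the part of the square where

$$\chi/16\le\varsigma U\le\chi/8,\qquad\varsigma y_2V\le-|y_2|/2 .$$

It has area at least $\chi/32$. On it, $\varsigma f_1=\varsigma(y_1U+y_2V+y_3)/\tau\le1/2$. Since $\lambda\chi\ge C_*-2$, we also have $\varsigma f\ge\lambda\chi/16-\kappa_0\ge1$. Thus $Q\ge c\chi\ge c\Delta$. □

*Proof of (9).* Let $\Gamma$ be a standard normal variable. The Hessian of $F$ at $x$ has the eigenvalue $E[\Gamma^2h'(\|x\|\Gamma)]\le C/\Phi(x)^3$ along $x$, where $h'$ is the derivative of $h$. In the other directions its eigenvalue is $E[h'(\|x\|\Gamma)]\le C/\Phi(x)$. Hence $\nabla^2F\preceq C\nabla^2\Phi$ everywhere. Since $\nabla F(\theta)=0$, Taylor's formula and Lemma A.1(a) give (9). □

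*Proof of Proposition 3.2.* Let $L=\log(1/\delta)$ and $t=c_1\sqrt{(p+L)/(nB)}$, with $c_1\le1$ small. Then $t\le1/B$.

The unit sphere of $\mathbb R^p$ contains at least $\max(2,2^{p-2})$ points with mutual distances in $[t/2,2t]$. To obtain them, take $(\sqrt{1-t^2},tv)$, with $v$ in a maximal $1/2$-separated subset of the unit sphere of $\mathbb R^{p-1}$. Multiply these points by $\sqrt{B^2-1}$ to obtain slopes. The mutual $\chi$-distances lie in $[t/4,2t]$. By (9), the Kullback–Leibler divergences between the corresponding samples are at most $Cc_1^2(p+L)$.

We apply the standard testing bounds [20, Chapter 2]. If $p\ge\max(L,10)$, Fano's inequality shows that every test errs with probability at least $1/2$ for some parameter. Otherwise $p+L\le5L$, and the divergences are at most $L/2$. The Bretagnolle–Huber inequality then gives an error probability of at least $e^{-L/2}/4\ge\delta$.

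As $\chi$ is a metric, for some parameter we have $\chi(\widehat\theta,\theta)\ge t/8$ with probability at least $\delta$. On this event $\Delta\ge Bt^2/128$. □

*Proof of Proposition 3.3.* The sequences $\xi_n$ and $\bar\xi_n$ and the running moments converge almost surely. For large $n$, there is thus an event of probability at least $1/2$, determined by the first $n-1$ observations, on which $\xi_n$, $\bar\xi_n$, the running mean and the inverse running standard deviation are bounded by a constant.

Independently of this event, $|R_n|\ge n$ has probability $n^{-\nu}$. On the intersection, $\|\xi_{n+1}\|\le C|R_n|$, so $\|\bar\xi_{n+1}\|\le C|R_n|/n$. The standard deviation of the first $n$ observations is at least $c|R_n|/\sqrt n$. Therefore $|\hat b_n|\le C/\sqrt n$, which is less than $|b|/2$ for large $n$. □
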